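\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\qA}{\mathsf{A}}
\newcommand{\qB}{\mathsf{B}}
\newcommand{\qC}{\mathsf{C}}
\newcommand{\qD}{\mathsf{D}}
\newcommand{\qG}{\mathsf{G}}
\newcommand{\qZ}{\mathsf{Z}}
\newcommand{\eps}{\varepsilon}

\title{Between First and Second Price: Which Auctions Are Risk-Averse or
Optimistic Incentive Compatible under Non-uniform Auto-bidding?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser who reports a target cost per acquisition to an auto-bidder faces a set of possible equilibria. Liaw and Zhu call an auction risk-averse auto-bidding incentive compatible (RAIC) if under-reporting never improves the advertiser's worst equilibrium, and optimistic auto-bidding incentive compatible (OAIC) if it never improves the best one. They prove that the Second-Price Auction (SPA) has both properties under non-uniform bidding. We ask whether the two properties differ, and whether either one characterizes SPA.

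We consider all single-slot auctions in which the highest bid $h$ wins and pays a price $c(h,\ell)$ between the second-highest bid $\ell$ and $h$, where $c$ is continuous, monotone and scale-invariant. Bidding is non-uniform, losing bids are at least target times value, and ties are resolved as part of the equilibrium. Every such auction is OAIC. With finitely many indivisible queries and at least three advertisers, SPA is the only one that is RAIC. In each of the others, under-reporting can improve the worst equilibrium by an arbitrarily large factor with five advertisers. With two advertisers, the RAIC auctions are exactly SPA and those with $c(h,\ell)\ge\min\{h,\ell+h/2\}$, including the First-Price Auction (FPA). With a continuum of queries, an auction in the class other than SPA is RAIC for all numbers of advertisers if and only if $c(h,\ell)>\ell$ whenever $h>\ell>0$. In particular, FPA is then both RAIC and OAIC.
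\end{abstract}

\section{Introduction}

In auto-bidding, an advertiser states a goal and an automated agent chooses the bids. A common goal is to obtain as many conversions as possible subject to a target cost per acquisition (tCPA). The agents' bidding strategies, their equilibria and the efficiency of these equilibria have been studied extensively; see the survey \cite{survey}.

The target is itself a strategic choice. Alimohammadi, Mehta and Perlroth \cite{amp} show that in both the First-Price Auction (FPA) and the Second-Price Auction (SPA), some equilibrium after a misreport can be better for the advertiser than some equilibrium after a truthful report. Liaw and Zhu \cite{lz} propose two weaker requirements. Risk-averse auto-bidding incentive compatibility (RAIC) compares the worst equilibria of the two reports, and optimistic auto-bidding incentive compatibility (OAIC) compares the best. They show that SPA satisfies both, for any number of non-uniform bidders and for two uniform bidders.

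In each of these results the two notions hold together, by nearly symmetric arguments. The results therefore do not show whether the advertiser's attitude towards equilibrium selection matters for the choice of auction, or whether the second price is responsible for the good incentives. We study the converse problem: \emph{if an auction is RAIC, or OAIC, what does this imply about its prices?}

\subsection{Our contributions}

We answer this question for non-uniform tCPA bidders and for all continuous, monotone, scale-invariant rules $c(h,\ell)$ that charge the highest bidder an amount between the two highest bids $\ell\le h$. Losing bids are assumed to be at least target times value, and the equilibrium specifies how ties are broken. The first assumption does not change the equilibrium allocations of FPA, and for SPA it gives the same allocations as the model of \cite{lz}.

Table~\ref{tab:results} lists the results. OAIC places no restriction on the rule, because an advertiser's best equilibrium value is the same under all of them. With indivisible queries and at least three advertisers, RAIC holds only for SPA. Every other rule, however close to SPA, fails RAIC by an unbounded factor with five advertisers, and FPA does so with three (Theorem~\ref{thm:unbounded}). More rules are RAIC when there are only two advertisers, or when queries are infinitesimal, and FPA is among them in both cases.

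\begin{table}[h]
\caption{The pricing rules of Definition~\ref{def:rule} that satisfy each notion}
\label{tab:results}
\centering\small
\begin{tabular}{lll}
\toprule
 & OAIC & RAIC \\
\midrule
$2$ advertisers & all (Thm~\ref{thm:oaic}) & iff SPA or $c\ge\min\{h,\ell+h/2\}$ (Thm~\ref{thm:two})\\
$\ge3$ advertisers & all (Thm~\ref{thm:oaic}) & iff SPA (Thm~\ref{thm:three})\\
continuum, $\ge4$ advertisers, $c\ne$ SPA & all (Thm~\ref{thm:cont}) & iff $c>\ell$ whenever $h>\ell>0$ (Thm~\ref{thm:cont})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our techniques.}
The non-uniform proofs in \cite{lz} let each winner bid infinity, which keeps rivals away at no cost. Under any other rule, a sufficiently high winning bid raises the price. We therefore work with an exchange inequality, which says how high a winning bid must be to stop a rival from trading its own queries for that one.

The counterexamples share one mechanism. In a bad equilibrium for advertiser~1, a rival holds a query $\qA$ that is valuable to advertiser~1. The rival would prefer other queries, but advertiser~1's own spending keeps them expensive, either directly or through a third bidder. After an under-report, advertiser~1 cannot support those prices, and the rival gives up $\qA$. The main work is to show that this happens in \emph{every} equilibrium.

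For two advertisers, the positive result extends the argument of the first welfare theorem to rules that charge less than the bid. For a continuum of queries, we describe each bidder by a multiplier, scale all multipliers down by a common factor, and truncate them at one. This produces an equilibrium for the lower report in which the advertiser wins a subset of its former queries.

\section{Related works}

The auto-bidding model is due to Aggarwal, Badanidiyuru and Mehta \cite{abm}. Liaw, Mehta and Perlroth \cite{lmp} study the price of anarchy of non-truthful auctions, including deterministic auctions with general monotone prices. As in their lower bounds, we use an uncontested query to give a bidder money to spend elsewhere.

The closest work is \cite{lz}. The definitions of RAIC and OAIC are theirs, as is the fact that SPA satisfies both. They name non-truthful auctions as a direction for further study. Alimohammadi et al.\ \cite{amp} introduced the continuous-query model and proved that best responses in FPA have a threshold form, which Lemma~\ref{lem:threshold} adapts to general rules. They show that FPA satisfies their stronger notion under uniform bidding and violates it under non-uniform bidding. That violation compares a worst equilibrium with a best one, so it decides neither RAIC nor OAIC. Li and Tang \cite{lt} give an SPA market in which lowering a target helps along a particular adjustment process. Wang et al.\ \cite{wang} study a different kind of risk aversion, towards fluctuations in realized performance. Badanidiyuru \cite{bad} studies monotonicity of outcomes in the quality of the platform's predictions.

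Manipulation by optimists and pessimists is familiar from the Duggan--Schwartz theorem \cite{ds}. Troyan and Morrill \cite{tm} use the same two comparisons when the uncertainty concerns other agents' reports. Our auctions are single-item core-selecting auctions \cite{dm}, whose equilibria for quasilinear bidders are characterized by Beck and Ott \cite{bo}. For quasilinear bidders, dominant-strategy truthfulness singles out SPA in this class \cite{hol}. Theorem~\ref{thm:three} is an analogue for value maximizers who act through auto-bidders.

\section{Preliminaries}

There are $n\ge2$ advertisers and a set $Q$ of indivisible single-slot queries, which is finite except in Section~\ref{sec:cont}. Advertiser $i$ has value $v_{i,j}\ge0$ for query $j$ and reports a target $T_i>0$ to bidder $i$. We write $f_{i,j}=T_iv_{i,j}$. Quantities indexed by queries extend additively to sets, so that $f_i(S)=\sum_{j\in S}f_{i,j}$.

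\begin{definition}\label{def:rule}
A \emph{pricing rule} is a continuous function $c(h,\ell)$ on $\{h\ge\ell\ge0\}$ that is nondecreasing in each argument and satisfies $\ell\le c(h,\ell)\le h$ and $c(\lambda h,\lambda\ell)=\lambda c(h,\ell)$ for all $\lambda>0$. It is \emph{near-first-price} if $c(h,\ell)\ge\min\{h,\ell+h/2\}$ for all $h\ge\ell\ge0$.
\end{definition}

Examples of pricing rules are SPA ($c=\ell$), FPA ($c=h$), weighted arithmetic and geometric means of $h$ and $\ell$, and the marked-up second price $\min\{h,(1+\theta)\ell\}$. Define
\[
\rho=\sup\{t\ge1: c(t,1)=1\}\in[1,\infty].
\]
For $\ell>0$ we have $c(h,\ell)=\ell$ if and only if $h\le\rho\ell$. Thus $\rho=\infty$ only for SPA, and $\rho=1$ for every near-first-price rule.

\paragraph{Background on auto-bidding.}
An \emph{outcome} consists of bids $b_{i,j}\ge0$ and, for each query, a winner chosen among the highest bidders. Let $S_i$ be the set won by $i$, and let $h_j\ge\ell_j$ be the two highest bids on $j$. The winner pays $p_j=c(h_j,\ell_j)$. We call $x_j=p_j-\ell_j\ge0$ the \emph{excess} on $j$. Bidder $i$ maximizes $v_i(S_i)$ subject to
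\begin{equation}\label{eq:tcpa}
p(S_i)\le f_i(S_i).\tag{tCPA}
\end{equation}
The \emph{surplus} of $i$ on a query $j\in S_i$ is $f_{i,j}-p_j$, so \eqref{eq:tcpa} says that the total surplus is nonnegative.

In \cite{lz}, all bids satisfy $b_{i,j}\ge f_{i,j}$. A winner in a non-truthful auction has reason to shade its bid, so we impose this on losers only.

\begin{assumption}\label{as:floor}
If $j\notin S_i$, then $b_{i,j}\ge f_{i,j}$.
\end{assumption}

In particular, the surplus of $i$ on $j\in S_i$ is at most $f_{i,j}-\max_{k\ne i}f_{k,j}$. We use this bound repeatedly.

\subsection{Auto-bidder equilibrium}

Bidder $i$ is \emph{stable} if no change of its own bids gives it strictly more value while respecting \eqref{eq:tcpa}. As in \cite{amp}, tie-breaking is part of the equilibrium: after a deviation, the designated winner of a query keeps it as long as its bid is among the highest. An \emph{equilibrium} is an outcome satisfying Assumption~\ref{as:floor} in which every bidder meets \eqref{eq:tcpa} and is stable.

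The \emph{margin} of bidder $i$ on query $j$ is $u_{i,j}=f_{i,j}-\ell_j$ if $j\in S_i$, and $u_{i,j}=f_{i,j}-h_j$ otherwise. A set $S$ is \emph{better} for $i$ if $v_i(S)>v_i(S_i)$.

\begin{lemma}\label{lem:stable}
Consider an outcome in which bidder $i$ meets \eqref{eq:tcpa}.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:floor}, $i$ is stable if $u_i(S)<0$ for every better set $S$. When $\rho=1$, it suffices that $u_i(S)\le0$.
\item[(b)] If $i$ is stable, then $u_i(S)\le0$ for every better set $S$. Moreover, for all $R\subseteq S_i$ and $N\subseteq Q\setminus S_i$ with $f_i(N)>f_i(R)$,
\begin{equation}\label{eq:ex}
h(N)\ \ge\ p(R)+x(S_i\setminus R)+f_i(N)-f_i(R).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A deviation that wins $S$ has total surplus at most $u_i(S)$. A better set contains some $j\notin S_i$ with $h_j\ge f_{i,j}>0$. Winning $j$ requires a bid above $h_j$, and if $\rho=1$ this costs strictly more than $h_j$.

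(b) Suppose $u_i(S)>0$. Let $i$ bid $\ell_j$ on $S\cap S_i$, slightly more than $h_j$ on $S\setminus S_i$, and $0$ elsewhere. It wins $S$, and possibly further queries at price $0$, while meeting \eqref{eq:tcpa}. So $S$ is not better. For \eqref{eq:ex}, apply this to $S=(S_i\setminus R)\cup N$, and note that \eqref{eq:tcpa} gives
\[
u_i(S_i\setminus R)=f_i(S_i\setminus R)-p(S_i\setminus R)+x(S_i\setminus R)\ge p(R)-f_i(R)+x(S_i\setminus R).\qedhere
\]
\end{proof}

We refer to \eqref{eq:ex} as the \emph{exchange} $R\to N$ for bidder $i$. To \emph{sell $j$ to $i$ at $(h,\ell)$} means that $i$ bids $h$ and wins, and everyone else bids $\ell$.

For SPA, our equilibrium allocations are those of \cite{lz}, because all winning bids can be raised above the total of all the $f_{i,j}$ without changing any payment. For FPA, Assumption~\ref{as:floor} excludes no equilibrium allocation. Indeed, without it the exchange $\emptyset\to\{j\}$ still gives $h_j\ge f_{i,j}$ for every loser $i$. Raising all losing bids to $h_j$ then keeps the payments and does not increase any margin, so Lemma~\ref{lem:stable} applies.

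\subsection{Auto-bidding advertiser incentive compatibility}

Fix the other advertisers' reports. Let $W_i^-(T_i)$ and $W_i^+(T_i)$ be the infimum and the supremum of $v_i(S_i)$ over the equilibria in which $i$ reports $T_i$. Theorem~\ref{thm:oaic} shows that equilibria exist.

\begin{definition}[\cite{lz}]
A pricing rule is \emph{RAIC} for $n$ advertisers if $W_i^-(T_i')\le W_i^-(T_i)$ for every instance with $n$ advertisers, every $i$, and all $0<T_i'\le T_i$. It is \emph{OAIC} if the same holds for $W_i^+$.
\end{definition}

In our counterexamples all true targets equal $1$, and advertiser~1 may instead report some $\lambda<1$. Every query has positive value to someone. An additional advertiser with zero values therefore wins nothing and is always stable, so each counterexample also applies to every larger $n$.

\section{RAIC and OAIC between first and second price}

\subsection{Optimistic advertisers}

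Fix $i$ and let $r_j=\max_{k\ne i}f_{k,j}$. Call $S$ \emph{affordable} for $i$ if $r(S)\le T_iv_i(S)$.

\begin{theorem}\label{thm:oaic}
Under any pricing rule, every affordable set $S^*$ of maximum value is the set won by $i$ in some equilibrium, and
\[
W_i^+(T_i)=\max\{v_i(S): r(S)\le T_iv_i(S)\}.
\]
Hence every pricing rule is OAIC for every number of advertisers.
\end{theorem}

\begin{proof}
By Assumption~\ref{as:floor}, $S_i$ is affordable in every equilibrium. Conversely, let $\rho'=\min\{\rho,2\}$ and sell each $j$ at $(\rho'r_j,r_j)$. The winner is $i$ if $j\in S^*$, and otherwise some $k\ne i$ with $f_{k,j}=r_j$. Every price is $r_j$, so all bidders meet \eqref{eq:tcpa}. For $j\notin S^*$ we have $f_{i,j}\le r_j$, since otherwise $S^*\cup\{j\}$ would be affordable and more valuable. Thus Assumption~\ref{as:floor} holds.

A better set $S$ for $i$ is unaffordable, so $u_i(S)\le f_i(S)-r(S)<0$. A bidder $k\ne i$ has no positive margin. If $\rho>1$, its margin is negative on each query that it values and loses. By Lemma~\ref{lem:stable}(a), all bidders are stable. Finally, the family of affordable sets grows with $T_i$.
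\end{proof}

\subsection{Two advertisers}

\begin{theorem}\label{thm:two}
With finitely many queries, a pricing rule is RAIC for two advertisers if and only if it is SPA or near-first-price.
\end{theorem}

SPA is RAIC for any number of non-uniform tCPA bidders by \cite[Theorem~1]{lz}. The next three lemmas cover all other rules. For a near-first-price rule we will use
\begin{equation}\label{eq:near}
p_j<h_j\quad\Longrightarrow\quad x_j\ge h_j/2\quad\text{and}\quad p_j>2\ell_j,
\end{equation}
where the last inequality follows from $p_j\ge\ell_j+h_j/2>\ell_j+p_j/2$.

\begin{lemma}\label{lem:near}
Every near-first-price rule is RAIC for two advertisers.
\end{lemma}

\begin{proof}
Take an equilibrium for the report $T_1$, and let $f$, $h$, $p$ and $x$ refer to it. After a report $\lambda T_1$ with $\lambda\le1$, a set $S$ is affordable for bidder~2 when $\lambda f_1(S)\le f_2(S)$. Choose an affordable $S^*$ that lexicographically maximizes $(f_2(S),f_1(S),|S|)$. By Theorem~\ref{thm:oaic}, bidder~2 wins $S^*$ in some equilibrium for the lower report. It therefore suffices to show $f_1(S^*)\ge f_1(S_2)$.

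Suppose not, and put $R=S_2\setminus S^*$ and $N=S^*\setminus S_2$, so that $f_1(R)>f_1(N)$. By the choice of $S^*$,
\begin{equation}\label{eq:super}
f_2(S)<f_2(S^*)\quad\text{for every affordable }S\supseteq S_2.
\end{equation}
Let $\Delta=p(R)-f_1(R)$. Since $p_j\ge f_{1,j}$ on $S_2$, the constraint of bidder~2 gives
\begin{equation}\label{eq:room}
f_2(S_2)-f_1(S_2)\ge\Delta\ge0.
\end{equation}
So $S_2$ is affordable, and \eqref{eq:super} gives $f_2(N)>f_2(R)$. It follows that $f_2(S^*)-f_1(S^*)>\Delta$.

We claim that $p_j=h_j$ for all $j\in R$. Otherwise \eqref{eq:near} gives $p_j>2f_{1,j}$, so $f_{1,j}<p_j-f_{1,j}\le\Delta$. Then $S^*\cup\{j\}$ is affordable, contrary to the choice of $S^*$.

Split $N$ into $X=\{j\in N:p_j<h_j\}$ and $Y=N\setminus X$. The exchange $R\to N$ for bidder~2 and the exchanges $Y\to R$ and $\emptyset\to R$ for bidder~1 give, respectively,
\begin{align}
h(X)+p(Y)&>p(R),\label{eq:e1}\\
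p(R)&\ge p(Y)+x(X)+f_1(R)-f_1(Y)>p(Y)+x(X)+f_1(X),\label{eq:e2}\\
\Delta&\ge x(X).\label{eq:e3}
\end{align}
By \eqref{eq:e1} and \eqref{eq:e2}, $f_1(X)<h(X)-x(X)$. By \eqref{eq:near} and \eqref{eq:e3}, the right side is at most $x(X)\le\Delta$. Hence $S_2\cup X$ is affordable by \eqref{eq:room}, and \eqref{eq:super} gives $f_2(Y)>f_2(R)$. The exchange $R\to Y$ for bidder~2 now yields $p(Y)=h(Y)>p(R)$, which contradicts \eqref{eq:e2}.
\end{proof}

\begin{lemma}\label{lem:rho}
If $1<\rho<\infty$, there is a two-advertiser instance and a report $\lambda<1$ with $W_1^-(\lambda)>W_1^-(1)$ and $W_1^+(\lambda)=W_1^+(1)$.
\end{lemma}

\begin{proof}
By continuity, choose $t>\rho$ such that $P=c(t,1)$ lies in $(1,\rho)$. Choose $a\in(P,t)$ with $t-a<1$, then $\lambda<1$ with $\lambda(a+P)>a+1$, and then $\delta\in(\lambda(t-a),\,t-a)$. The values are
\[
\begin{array}{c|ccc}
 &\qA&\qC&\qD\\\hline
v_1&a&P&0\\
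v_2&1-\delta&1&a-1+\delta
\end{array}
\]

\emph{Truthful report.} Sell $\qA$ to 2 at $(\rho a,a)$, $\qD$ to 2 at $(0,0)$, and $\qC$ to 1 at $(t,1)$. Assumption~\ref{as:floor} holds, and both constraints are tight. A better set for 1 contains $\qA$, so its margin is at most $(P-1)-(\rho-1)a<0$. A better set for 2 contains $\qC$, so its margin is at most $(a-1+\delta)+(1-t)<0$. This is an equilibrium, and $W_1^-(1)\le P$.

\emph{Report $\lambda$.} Suppose 2 wins $\qA$. It cannot also win $\qC$, because $\lambda(a+P)>v_2(Q)$. So 1 wins $\qC$, and $c(h_\qC,1)\le p_\qC\le\lambda P$. In particular $h_\qC<t$. The ratio $c(h,1)/h=c(1,1/h)$ is nonincreasing in $h$, so $c(h_\qC,1)/h_\qC\ge P/t$, and hence $h_\qC\le\lambda t$. But the exchange $\qA\to\qC$ for 2 gives $h_\qC\ge\lambda a+\delta>\lambda t$. Thus 1 wins $\qA$ in every equilibrium, and $W_1^-(\lambda)\ge a>P$.

The set $\{\qA,\qC\}$ is affordable for 1 under both reports, so $W_1^+$ is unchanged.
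\end{proof}

\begin{lemma}\label{lem:one}
The conclusion of Lemma~\ref{lem:rho} also holds if $\rho=1$ and $c$ is not near-first-price.
\end{lemma}

\begin{proof}
\emph{Parameters.} By continuity and scale invariance, there is $t>1$ such that $g=c(t,1)$ satisfies $g<t$ and $g-1<t/2$. Let $\bar g=\sup_{h\ge1}c(h,1)>1$. If $\bar g<\infty$, we instead take $t$ large. In both cases we can ensure that
\[
g<t\quad\text{and}\quad \frac{t}{t-g+1}<\min\{2,\bar g\}.
\]
Put $s=t-\eta$, $a_0=s-g+1$ and $\kappa=a_0-\eta$, where $\eta\in(0,1/2)$ is small enough that
\[
s\ge g+\eta,\qquad s+5\eta<2\kappa,\qquad s<\bar g\kappa.
\]
Note that $5\eta<\kappa<s$. Fix $H\ge2t$ and $\eps_0\in(0,\eta)$ with $c(H,\kappa)>s+\eps_0$.

\emph{Choosing the value of $\qA$.} We look for the largest value to advertiser~1 of a query $\qA$ that bidder~2 can hold at a price of at most $s$, when bidder~1 holds a query $\qC$ and each prefers the other's query. For $a\ge a_0$ and $0\le\eps\le\eps_0$, an \emph{$\eps$-witness for $a$} consists of bids $h_\qA\ge\ell_\qA\ge a-\eps$ and $h_\qC\ge\ell_\qC\ge2\eta$ whose prices satisfy
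\begin{equation}\label{eq:wit}
p_\qA\le s+\eps,\qquad
h_\qC\ge p_\qA+\eta-\eps,\qquad
h_\qA\ge a+p_\qC-\min\{\ell_\qC,\kappa\}-\eps.
\end{equation}
The bids $(s,s)$ on $\qA$ and $(t,1)$ on $\qC$ form a $0$-witness for $a_0$.

In any witness $\ell_\qA\ge\kappa$, so the first inequality gives $h_\qA<H$. The third then gives $\ell_\qC\le p_\qC<H$. Replacing $h_\qC$ by $\min\{h_\qC,H\}$ preserves \eqref{eq:wit}, so we may take all witnesses in a compact set. Also, a limit of $\eps_k$-witnesses for $a_k$, where $\eps_k\to0$ and $a_k\to a$, is a $0$-witness for $a$. Hence there is a largest $a$ that has a $0$-witness, and it lies in $[a_0,s]$. From now on, $a$ denotes this number.

Every $0$-witness for $a$ has $p_\qA>a$. Otherwise $p_\qA=\ell_\qA=a$, and $h_\qA=a$ because $\rho=1$. The third inequality then gives $p_\qC\le\min\{\ell_\qC,\kappa\}$, so $h_\qC=\ell_\qC=p_\qC\le\kappa<a$. This contradicts the second inequality.

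By compactness, there is $\delta>0$ such that, for all small $\eps$, every $\eps$-witness for $a$ has $p_\qA\ge a+2\delta$. Put $z=a+\delta$. By compactness and the maximality of $a$, we can fix such an $\eps>0$ for which $z$ has no $\eps$-witness.

\emph{The instance.} Choose $\lambda\in(0,1)$ with $(1-\lambda)z\le\eps$. Let $\omega=\eta\,(c(1+\delta/z,1)-1)>0$, and choose $m$ with
\begin{equation}\label{eq:m}
(m-H/\omega)\,z>m\lambda z+3t.
\end{equation}
Fix a $0$-witness for $a$, and mark its bids and prices with a star. Choose $M>a$ large enough that $\lambda M\ge2t$ and $b:=M+\kappa+mz-p^*_\qC-mt\ge\lambda M$. The values are
\[
\begin{array}{c|ccccc}
 &\qA&\qC&\qZ_1,\dots,\qZ_m&\qB&\qD\\\hline
v_1&a&\kappa&z&M&0\\
v_2&\eta&2\eta&\eta+\eps&\lambda M-2t&p^*_\qA-\eta
\end{array}
\]

\emph{Truthful report.} Sell $\qA$ to 2 and $\qC$ to 1 at the starred bids. Sell $\qD$ to 2 at $(0,0)$, each $\qZ_k$ to 1 at $(t,t)$, and $\qB$ to 1 at $(b,b)$. Assumption~\ref{as:floor} holds, and both constraints are tight.

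The only positive margin of bidder~2 is $p^*_\qA-\eta$, on $\qD$. Each query that it loses has margin at most $-(p^*_\qA-\eta)$, so it is stable. Apart from $\qD$, which has margin $0$, the better sets for bidder~1 are $S_1\cup\{\qA\}$ and $(S_1\setminus\{\qC\})\cup\{\qA\}$. Their margins are $p^*_\qC-\ell^*_\qC+a-h^*_\qA$ and $p^*_\qC-\kappa+a-h^*_\qA$. Both are nonpositive by \eqref{eq:wit}. This is an equilibrium, and $W_1^-(1)\le v_1(Q)-a$.

\emph{Report $\lambda$.} The surplus of bidder~2 is at most $s-\eta$ on $\qD$, at most $-2t$ on $\qB$, and at most $2\eta-\lambda\kappa\le3\eta-\kappa<0$ on each other query. Since $s+5\eta<2\kappa$, it loses $\qB$ and wins at most one of $\qA,\qC,\qZ_1,\dots,\qZ_m$.

Suppose it wins $j\in\{\qA,\qZ_1,\dots,\qZ_m\}$. Then the bids on $j$ and $\qC$ form an $\eps$-witness for $v_{1,j}$. The lower bounds on the second-highest bids come from Assumption~\ref{as:floor}. The first inequality of \eqref{eq:wit} follows from the constraint of bidder~2, and the second from its exchange $j\to\qC$. The third follows from the exchanges $\emptyset\to j$ and $\qC\to j$ for bidder~1. Since $z$ has no $\eps$-witness, we have $j=\qA$, and therefore $p_\qA\ge z+\delta$ and $h_\qA<H$.

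The exchange $\qA\to\qZ_k$ for 2 gives $h_{\qZ_k}\ge z+\delta$ for every $k$. The exchange $\emptyset\to\qA$ for 1 gives $x(S_1)<H$. Since $\ell_{\qZ_k}\ge\eta$, each $\qZ_k$ with $\ell_{\qZ_k}\le z$ has excess at least $\omega$. So there are at most $H/\omega$ such queries, and bidder~1 pays at least $(m-H/\omega)z$ for the $\qZ_k$. Its total surplus on the other queries is at most $2t+\kappa<3t$. By \eqref{eq:m}, it violates \eqref{eq:tcpa}.

Thus $S_2\subseteq\{\qC,\qD\}$ in every equilibrium, and $W_1^-(\lambda)\ge v_1(Q)-\kappa>W_1^-(1)$. The set $Q\setminus\{\qD\}$ is affordable for 1 under both reports, so $W_1^+$ is unchanged.
\end{proof}

This completes the proof of Theorem~\ref{thm:two}.

\subsection{Three or more advertisers}

A third bidder allows the price of one query to support the prices of many others. This makes the effect of a small under-report arbitrarily large.

\begin{theorem}\label{thm:unbounded}
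For every pricing rule other than SPA and every $\Gamma\ge1$, there is a finite instance with five advertisers and a report $\lambda<1$ such that $W_1^-(\lambda)>\Gamma\,W_1^-(1)$. For near-first-price rules, including FPA, three advertisers suffice, and the instance also has $W_1^+(\lambda)=W_1^+(1)$.
\end{theorem}

\begin{proof}
Take an integer $m\ge\Gamma+1$, and put $L=2m+1$ and $\kappa=L+3$. Choose $\lambda<1$ and then $\eps>0$ with
\[
(1-\lambda)(\rho^2m+1)\kappa\le\tfrac12,\qquad (2\rho+2)m\eps<1-\lambda.
\]
Let $P=\rho\kappa-1-\eps$ and $a=\rho mP-1-\eps$. These choices give
\[
(1-\lambda)(a+\kappa)\le\tfrac12,\quad (m+1)\eps<\tfrac12,\quad P>L+1,\quad a\ge m\kappa-m-2=(m-\tfrac12)\kappa>mL.
\]
The \emph{basic instance} has three advertisers and the following values, where $\qG=\{\qG_1,\dots,\qG_m\}$.
\[
\begin{array}{c|ccccc}
 &\qA&\qC&\qG_1,\dots,\qG_m&\qD_2&\qD_3\\\hline
v_1&a&\kappa&0&0&0\\
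v_2&mL-1&0&L&a-mL+1&0\\
v_3&0&L+2&L+1&0&m(P-L-1)
\end{array}
\]
We use it for near-first-price rules. For the other rules we add small queries, which will force bidders 1 and 3 to pay almost no excess. Let $V$ be one plus the sum of all values in the basic instance. Choose $\delta>0$ with $1+\rho\delta<c(\rho+\eps/V,1)$, an integer $\nu>V/\delta$, and $0<\zeta<\min\{\delta,1/(2\nu)\}$. The \emph{padded instance} adds advertisers 4 and 5 and $\nu$ \emph{small} queries. Each small query is worth $\delta$ to advertisers 4 and 5, and $\zeta$ to advertisers 1 and 3. All other new values are zero.

\emph{Truthful report.} Sell $\qA$ to 2 at $(\rho a,a)$, $\qC$ to 1 at $(\rho\kappa,\kappa)$, each $\qG_k$ to 3 at $(\rho P,P)$, and $\qD_i$ to $i$ at $(0,0)$. Sell any small queries to 4 at $(\rho\delta,\delta)$. Assumption~\ref{as:floor} holds, and all constraints are tight. We check stability with Lemma~\ref{lem:stable}(a).
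\begin{itemize}
\item Bidders 1, 4 and 5 have no positive margin. If $\rho>1$, their margins are negative on the queries that they value and lose.
\item Bidder 2 has a positive margin only on $\qD_2$, and $u_2(S_2)=0$. A better set either contains $\qA$ and some $\qG_k$, or contains all of $\qG$. In the first case its margin is negative. In the second it is at most $a+1-\rho mP=-\eps$.
\item Bidder 3 has a positive margin only on $\qD_3$, and $u_3(S_3)=0$. A better set either contains $\qG$ and a small query, or contains $\qC$ and at least $m-1$ queries of $\qG$. In the first case its margin is negative. In the second it is at most $(P-L-1)+(L+2-\rho\kappa)=-\eps$.
\end{itemize}
Hence $W_1^-(1)\le\kappa$.

\emph{Report $\lambda$.} Suppose that bidder~1 loses $\qA$ in some equilibrium. Bidders 4 and 5 cannot have positive surplus on any query, so they win only small queries, at price exactly $\delta$. Small queries give negative surplus to bidders 1, 2 and 3.

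Bidder~3 has surplus at most $m(P-L)$ from $\qD_3$ and $\qG$, and negative surplus on every other query. Since $\lambda a\ge mP-2>m(P-L)$, it does not win $\qA$. So bidder~2 wins $\qA$. Its surplus from $\qA$ and $\qD_2$ is at most $(1-\lambda)a\le1/2$, while $\qC$ or any $\qG_k$ would give it surplus at most $-1$. It therefore wins none of these. Bidder~1 can have positive surplus only on $\qC$, and at most $1$ there, so it wins no $\qG_k$. Thus bidder~3 wins all of $\qG$, and $\qC$ goes to bidder 1 or 3.

We claim that
\begin{equation}\label{eq:prot}
h_j\le\rho p_j+\eps\qquad\text{for all }j\in\qG\cup\{\qC\}.
\end{equation}
For a near-first-price rule, $\rho=1$ and $m(P-L)\le2m<L$. The surplus bounds give $p_{\qG_k}\le L+2m<2\ell_{\qG_k}$. They also give $p_\qC\le L+2+2m<2\ell_\qC$, since $\ell_\qC\ge L+2$ whoever wins $\qC$. By \eqref{eq:near}, $h_j=p_j$ on these queries.

In the padded instance, bidders 1, 2 and 3 together pay less than $V<\nu\delta$. So some small query goes to 4 or 5 at price $\delta$, and its winning bid is at most $\rho\delta$. The exchange of $\emptyset$ for this query gives $x(S_1)\le\rho\delta$ and $x(S_3)\le\rho\delta$. For $j\in\qG\cup\{\qC\}$ we have $1\le\ell_j\le V$, so $c(h_j/\ell_j,1)\le1+\rho\delta$. By the choice of $\delta$, $h_j/\ell_j\le\rho+\eps/V$. This proves \eqref{eq:prot}.

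The exchange $\qA\to\qG$ for bidder~2, together with \eqref{eq:prot}, gives
\begin{equation}\label{eq:need}
\rho\,p(\qG)+m\eps\ge\lambda a+1.
\end{equation}

\paragraph{Case 1: bidder 3 wins $\qC$.}
Its constraint gives $p(\qG)\le mP+L+2-\lambda\kappa=mP-(1-(1-\lambda)\kappa)$. Since $\rho\ge1$ and $\rho mP=a+1+\eps$,
\[
\rho\,p(\qG)+m\eps\le a+(1-\lambda)\kappa+(m+1)\eps=\lambda a+(1-\lambda)(a+\kappa)+(m+1)\eps<\lambda a+1.
\]

\paragraph{Case 2: bidder 1 wins $\qC$.}
Then $p_\qC\le\lambda\kappa$. The exchange $\qG_k\to\qC$ for bidder~3 and \eqref{eq:prot} give $p_{\qG_k}\le h_\qC-1\le\lambda\rho\kappa+\eps-1\le\lambda P+2\eps$ for every $k$. Hence
\[
\rho\,p(\qG)+m\eps\le\lambda(a+1+\eps)+(2\rho+1)m\eps<\lambda a+1.
\]

Both cases contradict \eqref{eq:need}. So bidder~1 wins $\qA$ in every equilibrium, and $W_1^-(\lambda)\ge a>\Gamma\kappa$. In the basic instance, $\{\qA,\qC\}$ is affordable for 1 under both reports, so $W_1^+$ is unchanged.
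\end{proof}

For FPA the proof also works with $\eps=0$. Taking $m=2$ gives the values
\[
v_1=(13,8,0,0,0,0),\qquad v_2=(9,0,5,5,4,0),\qquad v_3=(0,7,6,6,0,2).
\]
Under truthful reporting, the prices $(13,8,7,7,0,0)$ support an equilibrium in which advertiser~1 obtains $8$. After reporting $0.98$, it obtains at least $13$ in every equilibrium.

\begin{theorem}\label{thm:three}
Fix $n\ge3$. With finitely many queries, SPA is the only pricing rule that is RAIC for $n$ advertisers. Under every other pricing rule, there is an instance in which an under-report strictly increases $W_1^-$ and leaves $W_1^+$ unchanged.
\end{theorem}

\begin{proof}
SPA is RAIC by \cite[Theorem~1]{lz}. Near-first-price rules are covered by Theorem~\ref{thm:unbounded}, and all remaining rules by Lemmas~\ref{lem:rho} and~\ref{lem:one}. Add advertisers with zero values as needed.
\end{proof}

The characterization thus holds for any advertiser who puts positive weight on the worst case. If reports are ranked by $\theta W^-+(1-\theta)W^+$ for a fixed $\theta\in(0,1]$ and $n\ge3$, then SPA is the only pricing rule under which under-reporting never pays.

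\subsection{A continuum of queries}\label{sec:cont}

We now use the continuous-query model of \cite{amp}. Here $Q$ is a bounded interval, values are integrable, bids and winners are measurable, and sums become integrals. Pointwise statements are meant almost everywhere. Lemma~\ref{lem:stable} holds with the same proof.

\begin{theorem}\label{thm:cont}
With a continuum of queries, every pricing rule is OAIC. A rule with $\rho=1$, such as FPA, is RAIC for every number of advertisers. A rule with $1<\rho<\infty$ is not RAIC for any $n\ge4$.
\end{theorem}

Call bidder $i$ \emph{satiated} if $v_i(Q\setminus S_i)=0$.

\begin{lemma}\label{lem:threshold}
In an equilibrium, every unsatiated bidder $i$ has $x=0$ on $S_i$. Moreover, there is $\beta_i\in[1,\infty)$ such that $p\le\beta_if_i$ on $S_i$ and $h\ge\beta_if_i$ outside $S_i$.
\end{lemma}

\begin{proof}
Let $\beta_i$ be the essential infimum of $h/f_i$ over the queries that $i$ values and loses. It is finite, and it is at least $1$ by Assumption~\ref{as:floor}. Fix $\beta>\beta_i$. There are sets $N$ outside $S_i$ with $h(N)\le\beta f_i(N)$ for which $f_i(N)$ is any sufficiently small positive number. The exchanges $\emptyset\to N$ give $x(S_i)=0$.

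Suppose $p>\beta f_i$ on a subset of $S_i$ of positive measure, and take a small subset $R$ of it, also of positive measure. Choosing $f_i(N)$ slightly above $f_i(R)$ gives $h(N)<p(R)$, contrary to \eqref{eq:ex}. Now let $\beta$ decrease to $\beta_i$.
\end{proof}

Conversely, suppose that $\ell(S_i)=f_i(S_i)$, that $\ell\le\beta f_i$ on $S_i$, and that $h\ge\beta f_i$ outside $S_i$. Then $u_i(S_i)=0$, and for every $S$,
\begin{equation}\label{eq:conv}
u_i(S)=u_i(S\setminus S_i)-u_i(S_i\setminus S)\le(1-\beta)\bigl(f_i(S)-f_i(S_i)\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
By Lyapunov's theorem \cite{lin}, the range of a finite atomless $\mathbb{R}^d$-valued measure is compact. Applied to $S\mapsto(v_i(S),r(S))$, it shows that an affordable set of maximum value exists. The proof of Theorem~\ref{thm:oaic} then gives OAIC and the existence of equilibria.

\paragraph{Case 1: $\rho=1$.}
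Take an equilibrium for the report $T_1$, and let $\lambda\le1$. If bidder~1 is satiated, no equilibrium for $\lambda T_1$ is better for it. Otherwise we construct an equilibrium for $\lambda T_1$ with $S_1'\subseteq S_1$.

Let $U\ni1$ be the set of unsatiated bidders, and let $Q_U=\bigcup_{i\in U}S_i$. Outside $Q_U$ we keep all bids and winners. Satiated bidders have zero value on $Q_U$, so they will remain satiated and feasible. For distinct $w,k\in U$,
\begin{equation}\label{eq:sand}
\beta_kf_{k,j}\le p_j\le\beta_wf_{w,j}\qquad(j\in S_w).
\end{equation}
This follows from Lemma~\ref{lem:threshold}: if $\ell_j>0$, then $x_j=0$ and $\rho=1$ give $p_j=h_j$, and if $\ell_j=0$, then $f_{k,j}=0$.

Write $f_1'=\lambda f_1$ and $f_k'=f_k$ for $k\ne1$. Put $\mu=\lambda/\beta_1\le1$, and for $k\in U$ define
\[
y_k=\max\{f_k',\ \mu\beta_kf_k\}=\beta_k'f_k',
\]
where $\beta_1'=1$ and $\beta_k'=\max\{1,\mu\beta_k\}$ for $k\ne1$. Then $f_k'\le y_k\le\beta_kf_k$. Assign each $j\in Q_U$ to a bidder $k\in U$ that maximizes $y_{k,j}$, keeping the old winner in a tie. Call the new sets $S_k'$.

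If $j$ moves from $w$ to $k$, then \eqref{eq:sand} gives $y_{k,j}>y_{w,j}\ge\mu p_j\ge\mu\beta_kf_{k,j}$. This forces $\beta_k'=1$. It also forces $k\ne1$, since $y_1=\mu\beta_1f_1$. Hence $S_1'\subseteq S_1$, and $S_k'\subseteq S_k$ whenever $\beta_k'>1$.

Next we set prices. On $S_k'$ let $z=\max_{i\in U\setminus\{k\}}y_i$, with an empty maximum equal to $0$. We want $p'$ with $z\le p'\le y_k$ and $p'(S_k')=f_k'(S_k')$. If $\beta_k'=1$, take $p'=y_k$. Suppose $\beta_k'>1$. A query $j$ that $k$ lost to some $i$ has $f_{k,j}\le y_{k,j}<y_{i,j}\le p_j$, so $k$ lost only queries of negative surplus. Also $z\le p$ on $S_k'$ by \eqref{eq:sand}. Therefore
\[
z(S_k')\le p(S_k')\le f_k(S_k')\le y_k(S_k'),
\]
and a suitable convex combination of $z$ and $y_k$ serves as $p'$.

Sell each $j\in Q_U$ to its new winner at $(p_j',p_j')$. Assumption~\ref{as:floor} holds, and each $k\in U$ has a tight constraint. Its prices are at most $y_k$ on $S_k'$. The winning bids elsewhere are at least $y_k$, by construction on $Q_U$ and by Lemma~\ref{lem:threshold} outside $Q_U$. By \eqref{eq:conv} with $\beta=\beta_k'$ and Lemma~\ref{lem:stable}(a), $k$ is stable.

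\paragraph{Case 2: $1<\rho<\infty$.}
Let $\eta>0$ be small, $\lambda=1-\eta$ and $M=(\rho-1)/\eta$. Constants in $O(\cdot)$ depend only on $\rho$. Take six intervals of length one, with constant values
\[
\begin{array}{c|cccccc}
 &\qA_2&\qA_3&\qC&\qB&\qD_2&\qD_3\\\hline
v_1&1&1&1&M&0&0\\
v_2&\eta&0&\rho^2\eta&0&1-\eta&0\\
v_3&0&\eta&\rho^2\eta&0&0&1-\eta\\
v_4&0&0&0&\lambda M-\eta&0&0
\end{array}
\]
Under the truthful report, sell $\qA_k$ at $(\rho,1)$ and $\qD_k$ at $(0,0)$ to bidder $k$, for $k=2,3$. Sell $\qC$ at $(\rho^2,\rho)$ and $\qB$ at $(\rho\lambda M,\lambda M)$ to bidder~1. Assumption~\ref{as:floor} holds, and all constraints are tight because $\rho+\lambda M=M+1$. Bidder~4 has no better set of nonnegative margin. The others are stable by \eqref{eq:conv}, with $\beta=\rho$ for bidder~1 and $\beta=1/\eta$ for bidders 2 and 3. So $W_1^-(1)\le M+1$.

Suppose that some equilibrium for the report $\lambda$ has $v_1(S_1)\le M+1+\eta$, so that bidder~1 is unsatiated. Bidder~4 would have negative surplus everywhere, so it wins nothing. A bidder $k\in\{2,3\}$ can pay at most $1+\rho^2\eta<2\lambda$, so it is unsatiated. All queries that it does not value would cost it a positive price, so by Lemma~\ref{lem:threshold} it wins none of them. Let $\alpha_k$ and $\gamma_k$ be the measures that it wins of $\qA_k$ and $\qC$. Then
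\[
\alpha_2+\gamma_2+\alpha_3+\gamma_3\ge2-\eta,\qquad \lambda(\alpha_k+\gamma_k)\le1+\rho^2\eta,
\]
so $\alpha_k+\gamma_k\ge1-O(\eta)$ for both $k$.

Since $\gamma_2+\gamma_3\le1$, we may assume $\alpha_2>0$. Then $\beta_2\ge\lambda/\eta$, so $h\ge\lambda\rho^2$ on $\qC\setminus S_2$. The winners there pay no excess, so $p\ge h/\rho\ge\lambda\rho$. The constraint of bidder~3 gives $\lambda(\alpha_3+\rho\gamma_3)\le1+\rho^2\eta$. Hence $\gamma_3=O(\eta)$ and $\alpha_3\ge1-O(\eta)>0$. By symmetry, the same holds for bidder~2.

Bidder~1 now has surplus at most $\eta$ on $\qB$, at most $O(\eta)$ on $\qA_2\cup\qA_3$, and at most $-\lambda(\rho-1)(1-O(\eta))$ on $\qC$. For small $\eta$ this violates \eqref{eq:tcpa}. Hence $W_1^-(\lambda)\ge M+1+\eta>W_1^-(1)$.
\end{proof}

\section{Discussion and future work}

For the pricing rules studied here and non-uniform tCPA bidders, the two notions of \cite{lz} play different roles. An advertiser's best equilibrium value solves a knapsack problem that does not involve the pricing rule, so OAIC cannot guide the choice among these auctions. RAIC determines the choice completely when queries are indivisible and there are at least three advertisers.

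The failure of RAIC in FPA requires both a third advertiser and indivisible queries. It would be useful to bound the gain from under-reporting in terms of the size of the largest query, which would interpolate between Theorems~\ref{thm:unbounded} and~\ref{thm:cont}. We have not classified the rules with $1<\rho<\infty$ for two or three advertisers in the continuous model. Our results also do not cover prices that depend on lower bids, reserve prices, randomized allocation, or budgets.

\begin{thebibliography}{99}

\bibitem{abm} G.~Aggarwal, A.~Badanidiyuru, and A.~Mehta. Autobidding with constraints. In \emph{WINE}, 2019.

\bibitem{survey} G.~Aggarwal et al. Auto-bidding and auctions in online advertising: A survey. arXiv:2408.07685, 2024.

\bibitem{amp} Y.~Alimohammadi, A.~Mehta, and A.~Perlroth. Incentive compatibility in the auto-bidding world. arXiv:2301.13414, 2023.

\bibitem{bad} A.~Badanidiyuru. Model monotonicity in autobidding auctions: When do better predictions lead to better outcomes? arXiv:2605.31036, 2026.

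\bibitem{bo} M.~Beck and M.~Ott. Nash equilibria of sealed-bid combinatorial auctions. Working paper, 2014.

\bibitem{dm} R.~Day and P.~Milgrom. Core-selecting package auctions. \emph{International Journal of Game Theory}, 36, 2008.

\bibitem{ds} J.~Duggan and T.~Schwartz. Strategic manipulability without resoluteness or shared beliefs: Gibbard--Satterthwaite generalized. \emph{Social Choice and Welfare}, 17, 2000.

\bibitem{hol} B.~Holmstr\"om. Groves' scheme on restricted domains. \emph{Econometrica}, 47, 1979.

\bibitem{lt} J.~Li and P.~Tang. Vulnerabilities of single-round incentive compatibility in auto-bidding: Theory and evidence from ROI-constrained online advertising markets. arXiv:2210.06107, 2022.

\bibitem{lmp} C.~Liaw, A.~Mehta, and A.~Perlroth. Efficiency of non-truthful auctions under auto-bidding. arXiv:2207.03630, 2022.

\bibitem{lz} C.~Liaw and W.~Zhu. Risk-averse and optimistic advertiser incentive compatibility in auto-bidding. arXiv:2508.16823, 2025.

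\bibitem{lin} J.~Lindenstrauss. A short proof of Liapounoff's convexity theorem. \emph{Journal of Mathematics and Mechanics}, 15, 1966.

\bibitem{tm} P.~Troyan and T.~Morrill. Obvious manipulations. \emph{Journal of Economic Theory}, 185, 2020.

\bibitem{wang} B.~Wang et al. IC mechanisms for risk-averse advertisers in the online advertising system. arXiv:2411.13162, 2024.

\end{thebibliography}

\end{document}
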